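# Pattern Unification on Guarded μ-Terms Is Decidable for Two Fixed Points and Undecidable for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Pfenning showed that pattern unification on higher-order rational terms is decidable. Their metavariables can be applied to λ-bound variables, but not to the names introduced by recursion, as $F$ is in $\mu x.\,c\,(F\,x)$. We allow such applications, and still compare terms by their infinite unfoldings.

For guarded μ-terms over a finite first-order signature, suppose that at most two μ-bound variables are passed to metavariables. Then every unifiable problem has a rational unifier, and unifiability is decidable. This extends to higher-order rational terms over one base type, provided that the recursion constants being passed have base type and occupy their own argument positions.

With three μ-binders the problem is undecidable, even if one metavariable is unary and all others are nullary. It is $\Sigma^0_1$-complete for rational unifiers and $\Pi^0_1$-complete for arbitrary ones, and some unifiable problems have no computable unifier.

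## 1 Introduction

Pattern unification [Miller 1991] solves equations under binders by allowing a metavariable to be applied only to distinct bound variables. Recursive types and cyclic programs are also written with a binder, the fixed-point operator μ. The following equation, with $c$ a unary constructor, obeys Miller's restriction.

$$\mu x.\,c\,(F\,x)\;\doteq\;\mu y.\,c\,y$$

If μ is left uninterpreted, the only solution is $F=\lambda x.\,x$. If the sides are compared by their infinite unfoldings, the solutions are $\lambda x.\,c^n\,x$ for $n\ge 0$, together with $\lambda x.\,c^\omega$. So there is no most general unifier, but one can still ask whether a unifier exists.

Two earlier algorithms each handle half of this situation. Schmidt-Schauß et al. [2022] let metavariables depend on recursively bound names, but do not identify a term with its unfolding. Chen and Pfenning [2023b] do identify a term with its unfolding, and point to this as the difference between the two works. In their system, however, a recursion constant is never an argument of a metavariable. We ask what happens when both features are present.

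The answer depends on the *rank* of a problem, which is the number of recursion constants that are passed to metavariables. Chen and Pfenning treat rank zero.

- **At rank at most two, unifiability is decidable**, and a unifier exists only if a rational one does (Theorem 3.5). Any number of metavariables, λ-binders and further recursive definitions may be present. We assume a finite signature and one base type. The constants being passed must have base type and occupy their own argument positions, which is automatic for first-order μ-terms.
- **At rank three, unifiability is undecidable**, and rational and arbitrary unifiers no longer agree (Theorem 4.5). This holds for one equation between μ-terms over two binary constructors, with three unnested μ-binders, one unary metavariable, and otherwise only nullary metavariables.

As a consequence, second-order unification over rational trees with one unary unknown (and any number of nullary ones) is decidable for two occurrences and undecidable for three (Corollary 4.6). As in Chen and Pfenning's paper, no inductive validity condition is imposed on solutions.

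Section 2 defines the problem. Section 3 gives the decision procedure, whose correctness rests on a retraction property of a graph of trees. Section 4 gives the reduction from Turing machines.

## 2 Patterns with Recursion Arguments

### 2.1 Problem Formulation

Types are simple types over one base type $\ast$. We fix a finite nonempty signature of constructors, and write $h$ for a constructor or a variable. Terms are β-normal and η-long, except that the arguments of recursion constants and metavariables are not expanded.

$$
\begin{array}{ll}
\text{Unification contexts} & \Delta ::= [\,] \mid \Delta,\ T_1\doteq T_2 \mid \Delta,\ \underline r =_d \lambda\bar x.\,h\,\overline T\\
\text{Terms} & T ::= \lambda \bar x.\,B\\
\text{Bodies (of type } \ast) & B ::= h\,\overline T \mid \underline r\,\bar y \mid H[\underline s_1,\dots,\underline s_m]\,\bar y
\end{array}
$$

Here $\bar y$ is a list of distinct variables, and $\underline s_1,\dots,\underline s_m$ are distinct recursion constants of type $\ast$. The number $m$ is fixed for each metavariable $H$. Equations and definitions are closed, and each recursion constant has exactly one definition. The bracketed arguments are the only addition to Chen and Pfenning's grammar.

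A recursion constant is *captured* if it occurs inside brackets. The *rank* of $\Delta$ is the number of captured constants.

Over a first-order signature, the *guarded μ-terms* are given by

$$T ::= x\mid c\,\overline T\mid H\,\bar x\mid \mu x.\,c\,\overline T,$$

where $\bar x$ is a list of distinct μ-bound variables. An equation between closed μ-terms is read as a unification context. We introduce a recursion constant for each binder and put the arguments of metavariables in brackets. The rank is then the number of binders whose variable is passed to a metavariable.

### 2.2 Term Equality and Unifiers

A *tree* is a possibly infinite, $\bot$-free, β-normal η-long term with finitely many free variables, taken up to α-conversion. A tree of base type has the form

$$t=h\,(\lambda\bar x_1.\,t_1)\cdots(\lambda \bar x_n.\,t_n),$$

with *head* $h$ and *children* $t_i$. When comparing children of trees with the same head, we use the same fresh bound variables. Any two trees *agree to depth* $0$. They agree to depth $k+1$ if they have the same head and their children agree to depth $k$.

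A *renaming* is a type-preserving permutation of variables. A tree is *rational* if it has finitely many base-type subtrees up to renaming. Since the signature is nonempty, every type has a closed rational tree.

A *substitution* $\theta$ gives each metavariable $H$ a closed tree $\lambda x_1\dots x_m.\,\lambda\bar z.\,C$ with $x_i:\ast$. It is rational if these trees are. Given $\theta$ and closed trees for the recursion constants, every body has a value. In particular, if $\underline s_i$ is assigned $S_i$, then

$$H[\underline s_1,\dots,\underline s_m]\,\bar y \quad\text{has value}\quad [\bar S/\bar x,\ \bar y/\bar z]\,C .$$

Every definition begins with a constructor or a variable. By induction on depth, exactly one assignment to the recursion constants therefore satisfies the definitions. We write $[\![B]\!]_\theta$ for the resulting value of $B$.

A *unifier* is a substitution under which the two sides of each equation have the same value. For a μ-term, the value is the infinite unfolding of its instance. Leaving metavariables in unifiers would not affect solvability, since they could be instantiated by closed rational trees.

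**Lemma 2.1.**

1. It is decidable whether a given rational substitution unifies a given context.
2. The contexts that have no unifier are recursively enumerable.

*Proof.* (1) Present $\theta$ by finitely many definitions of the form

$$\underline q=_d\lambda\bar z.\,h\,(\lambda\bar x_1.\,\underline q_1\,\bar y_1)\cdots(\lambda\bar x_n.\,\underline q_n\,\bar y_n).$$

For each $\underline q$ and each partial map from its base-type parameters to captured constants, make a copy of $\underline q$ that omits those parameters. Redirect each call in its body to the copy determined by the arguments. If $h$ is an omitted parameter mapped to $\underline s$, use the body of $\underline s$ instead.

Every metavariable application can now be written as a call to a copy. The result is a finite context without metavariables, and equality of terms in such a context is decidable [Huet 1998; Chen and Pfenning 2023a].

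(2) By induction on $k$, all values up to depth $k$ are computable from the truncation of $\theta$ at depth $k$. There are finitely many such truncations. By König's lemma, a unifier exists exactly when, for every $k$, some truncation satisfies the equations to depth $k$. ∎

### 2.3 An Example

Consider two stream processors, with streams and elements sharing the base type. The first copies its input, and the second copies every other element.

$$
\underline{\mathit{echo}}=_d \mathit{get}\,(\lambda z.\,\mathit{put}\,z\,\underline{\mathit{echo}})
\qquad
\underline{\mathit{odd}}=_d \mathit{get}\,(\lambda z.\,\mathit{get}\,(\lambda w.\,\mathit{put}\,w\,\underline{\mathit{odd}}))
$$

We can ask whether they are loops around a common piece of code $F$.

$$
\underline r=_d\mathit{get}\,(\lambda z.\,F[\underline r]\,z),\quad
\underline s=_d\mathit{get}\,(\lambda z.\,\mathit{get}\,(\lambda w.\,F[\underline s]\,w)),\quad
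\underline r\doteq\underline{\mathit{echo}},\quad \underline s\doteq\underline{\mathit{odd}}
$$

This problem has rank two and is solved by $F=\lambda x.\,\lambda z.\,\mathit{put}\,z\,x$. It has no solution if the brackets are removed, because the two occurrences of $F$ must continue differently.

## 3 Unification at Rank Two

### 3.1 The Algorithm

The algorithm runs two searches in parallel. One enumerates rational substitutions and tests them by Lemma 2.1(1). The other looks for a depth at which unification fails, by Lemma 2.1(2). Either answer is correct. To prove termination, we must turn an arbitrary unifier into a rational one.

Fix a context $\Delta$ of rank at most two and a unifier $\theta$. Adding unused definitions if necessary, let $\underline r,\underline s$ be two base-type constants that include all captured ones. Let $R,S$ be their values under $\theta$. These are closed trees, and need not be rational or distinct.

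We build a graph on trees whose edges join the two instances of a metavariable, and establish three properties.

1. **Separation.** The edges between $R$ and $S$ disconnect their component (Lemma 3.1).
2. **Extension.** A partial map from a finite graph extends to a homomorphism if it respects the labels of walks (Lemma 3.3).
3. **Retraction.** The graph folds onto finitely many trees, up to renaming, while fixing the values that occur in $\Delta$ (Lemma 3.4).

### 3.2 The Graph of Trees

Let $E=\{+,-,\pm\}$, and put

$$D_+=\{(R,S)\},\qquad D_-=\{(S,R)\},\qquad D_\pm=D_+\cup D_-.$$

*Reversal* exchanges the labels $+$ and $-$, and fixes $\pm$.

The graph $\mathcal T$ has all base-type trees as vertices. Its edges $t\xrightarrow{e}u$, for $e\in E$, form the largest relation in which every edge satisfies one of two conditions:

- $(t,u)\in D_e$; or
- $t$ and $u$ have the same head, and $t_i\xrightarrow{e}u_i$ for all $i$.

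Edges satisfying the second condition are *inner*. A *cell* is a connected component of the subgraph of inner edges.

By coinduction, every vertex has an inner loop with each label, edges can be reversed, and renamings are automorphisms. For every base-type tree $C$ we also have

$$[R/x]C\xrightarrow{+}[S/x]C,\qquad [R/x,S/y]C\xrightarrow{\pm}[S/x,R/y]C. \tag{1}$$

**Lemma 3.1 (Separation).**

1. Trees in the same component have the same free variables at the same positions.
2. If $R\ne S$, then $R$ and $S$ lie in different cells.

*Proof.* (1) Let $t\xrightarrow{e}u$, and suppose the free variable $z$ is the head at position $p$ of $t$. No subtree on the path to $p$ is closed, so none is $R$ or $S$. Hence all the edges met along this path are inner, and $u$ has head $z$ at $p$. The converse follows by reversal.

(2) Let $k$ be the largest depth to which $R$ and $S$ agree. By induction on $j\le k$, the ends of every edge agree to depth $j$. The ends of an inner edge therefore agree to depth $k+1$, and so do any two trees in one cell. ∎

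Thus every component is a single cell, with one possible exception. If $R\neq S$, their component consists of two cells, joined only by edges between $R$ and $S$. In every case, an edge within a cell is inner.

Let $Z(t,u)\subseteq E^*$ be the set of labels of walks from $t$ to $u$.

**Lemma 3.2.**

1. $Z(t,u)$ is closed under inserting letters, and is regular.
2. If $t$ and $u$ lie in one cell, they have the same head, and $Z(t,u)\subseteq Z(t_i,u_i)$ for all $i$.

*Proof.* (1) Letters can be inserted by using loops. By Higman's lemma [1952], a language closed under insertion has finitely many minimal words for the subsequence order, so it is regular.

(2) Take a walk from $t$ to $u$. If it leaves their cell, it leaves and returns through the same vertex, either $R$ or $S$. Replace each excursion by loops at that vertex. The new walk has the same label and only inner edges, so it induces a walk between the $i$th children. ∎

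### 3.3 Finite Retracts

Let $G$ be a finite graph with edges labelled in $E$ and closed under reversal. A partial map $f$ from $G$ to $\mathcal T$ is *consistent* if, for all $a,a'\in\operatorname{dom}f$, the label of every walk from $a$ to $a'$ belongs to $Z(fa,fa')$.

**Lemma 3.3 (Extension).** Every consistent partial map extends to a label-preserving homomorphism $G\to\mathcal T$.

*Proof.* We first divide $G$ so that heads can be chosen, and then pass to the children.

**(Part 1)** We partition $G$ into *blocks* and extend $f$ to a partial map $f'$ with the following properties.

- (a) On the subgraph induced by a block, $f'$ is consistent, has nonempty domain, and takes values in one cell.
- (b) If $u\xrightarrow{e}v$ joins different blocks, then $f'$ is defined at both ends and $(f'u,f'v)\in D_e$.

Treat each component of $G$ separately. If $f$ is nowhere defined on it, assign $R$ to one vertex. By consistency, the values now lie in one component of $\mathcal T$. If they lie in one cell, make the whole component a block.

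Otherwise the domain splits into nonempty sets $A_R$ and $A_S$, mapped to the cells of $R$ and $S$. Define

$$G_R=\{v\mid \text{some walk from some } a\in A_R \text{ to } v \text{ has a label } z\notin Z(fa,S)\},$$

and let $G_S$ be the rest of the component.

The empty walk shows that $A_R\subseteq G_R$. A walk in $\mathcal T$ from the cell of $R$ to the cell of $S$ visits $S$. So consistency and Lemma 3.2(1) give $A_S\subseteq G_S$.

Consider an edge $u\xrightarrow{e}v$ with $u\in G_R$ and $v\in G_S$. Let $a$ and $z$ witness that $u\in G_R$. We make three observations, each using closure under insertion.

- (i) We have $ze\in Z(fa,S)$ but $z\notin Z(fa,S)$. A walk labelled $ze$ from $fa$ to $S$ thus first reaches $S$ in its last step. That step starts at $R$, so $(R,S)\in D_e$.
- (ii) Let $z'$ label a walk from $a'\in A_R$ to $u$. Since $v\in G_S$, we have $z'e\in Z(fa',S)$. A corresponding walk visits $R$ before its last step, so $z'\in Z(fa',R)$.
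- (iii) Let $z''$ label a walk from $v$ to $a''\in A_S$. By consistency, $zez''\in Z(fa,fa'')$. A corresponding walk visits $S$, but not within its first $|z|$ steps. So a suffix of $z''$ lies in $Z(S,fa'')$, and hence so does $z''$.

For every such edge put $f'u=R$ and $f'v=S$. Taking $z'$ and $z''$ empty shows that this agrees with $f$ wherever $f$ is defined.

Take $G_R$ and $G_S$ as blocks. Property (b) follows from (i) and reversal. Property (a) follows from (ii), (iii), reversal, and $Z(R,R)=Z(S,S)=E^*$.

**(Part 2)** On a block $\beta$, all values of $f'$ have a common head $h$. By Lemma 3.2(2), taking their $i$th children gives a consistent partial map on $\beta$. Let $g_{\beta,i}$ be the result of applying the whole construction to that map. For $v\in\beta$, define

$$g(v)=h\,(\lambda\bar x_1.\,g_{\beta,1}(v))\cdots(\lambda\bar x_n.\,g_{\beta,n}(v)).$$

Each recursive call lies beneath a head, so this is a valid corecursive definition. Every free variable of $g(v)$ is free in one of the finitely many values of $f$.

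Induction on depth, over all instances of the construction at once, shows that $g$ extends $f'$. An edge between blocks is therefore sent into $D_e$. An edge within a block $\beta$ is sent to two trees with the same head, whose $i$th children are the images of that edge under $g_{\beta,i}$. So the images of edges, over all instances of the construction, satisfy the condition defining the edges of $\mathcal T$. By maximality, they are edges. ∎

**Lemma 3.4 (Retraction).** For every finite set $K$ of base-type trees, there is a homomorphism $\rho:\mathcal T\to\mathcal T$ such that:

1. $\rho$ fixes each element of $K$ and commutes with renamings;
2. $FV(\rho t)\subseteq FV(t)$ for all $t$;
3. up to renaming, there are finitely many pairs $(\rho t,\rho u)$ with $t,u$ in the same component.

*Proof.* Let $K'$ be the closure of $K$ under renamings, and let $\mathcal C$ be a component that meets $K'$. All trees in $\mathcal C$ have the same free variables, so $K_{\mathcal C}=K'\cap\mathcal C$ is finite.

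By Lemma 3.2(1), there is a morphism $\eta$ from $E^*$ to a finite monoid that recognizes all the languages $Z(k,k')$ for $k,k'\in K_{\mathcal C}$. Define the *profile* of $t\in\mathcal C$ by

$$\pi(t)=\big(\eta(Z(k,t))\big)_{k\in K_{\mathcal C}}.$$

Let $G$ be the finite graph whose vertices are the profiles and whose edges are the images of the edges of $\mathcal C$.

An edge $t\xrightarrow{e}u$ gives $\pi(t)_k\,\eta(e)\subseteq\pi(u)_k$. Also $\pi(k)_k$ contains the unit. So if $z$ labels a walk in $G$ from $\pi(k)$ to $\pi(k')$, then $\eta(z)\in\eta(Z(k,k'))$, and hence $z\in Z(k,k')$. The case of the empty walk shows that $\pi$ is injective on $K_{\mathcal C}$.

Thus $\pi(k)\mapsto k$ is a consistent partial map. Let $g$ extend it by Lemma 3.3. Then $g\circ\pi$ is a homomorphism with finite image that fixes $K_{\mathcal C}$. Since $\mathcal C$ is connected, this image lies in $\mathcal C$.

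Up to renaming, finitely many components meet $K'$. Use $g\circ\pi$ on one representative of each, and transport it along renamings. This is well defined: by Lemma 3.1(1), a renaming that maps a component to itself fixes all its free variables.

Map every remaining component to the closed tree $R$. The loops at $R$ make this a homomorphism. Properties (1)–(3) follow. ∎

### 3.4 Correctness of the Algorithm

**Theorem 3.5 (Rank Two).** If a unification context of rank at most two has a unifier, then it has a rational unifier. Unifiability of such contexts is decidable.

*Proof.* By Section 3.1, it suffices to prove the first claim. Let $K$ consist of the values $[\![B]\!]_\theta$ of all bodies occurring in $\Delta$, and take $\rho$ from Lemma 3.4.

**(Part 1)** We construct a rational substitution $\theta'$. For each tree $t=h\,(\lambda\bar x_1.\,t_1)\cdots(\lambda\bar x_n.\,t_n)$, define corecursively

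$$\hat t=h\,(\lambda\bar x_1.\,\widehat{\rho t_1})\cdots(\lambda\bar x_n.\,\widehat{\rho t_n}).$$

By Lemma 3.4, this operation commutes with renamings, introduces no free variables, and yields rational trees.

Reserve two fresh variables $x,y:\ast$. For an edge $t\xrightarrow{e}u$ with $e\in\{+,\pm\}$, define a tree $C_e(t,u)$ by the first applicable clause below.

- If $(t,u)=(R,S)$, it is $x$.
- If $e=\pm$ and $(t,u)=(S,R)$, it is $y$.
- Otherwise the edge is inner, with some head $h$, and $C_e(t,u)$ is
$$h\,(\lambda\bar x_1.\,C_e(\rho t_1,\rho u_1))\cdots(\lambda\bar x_n.\,C_e(\rho t_n,\rho u_n)).$$

The last clause is meaningful because $\rho$ preserves edges. The tree $C_e(t,u)$ is rational by Lemma 3.4(3). Its free variables lie in $FV(t)\cup\{x,y\}$, and $y$ does not occur when $e=+$. Induction on depth gives

$$[\hat R/x,\hat S/y]\,C_e(t,u)=\hat t,\qquad [\hat S/x,\hat R/y]\,C_e(t,u)=\hat u. \tag{2}$$

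Each metavariable has at most two bracketed arguments, since they are distinct. Using the edges in (1), define $\theta'$ as follows.

| $\theta(H)$ | $\theta'(H)$ |
|---|---|
| $\lambda\bar z.\,C$ | $\lambda\bar z.\,\hat C$ |
| $\lambda x.\,\lambda\bar z.\,C$ | $\lambda x.\,\lambda\bar z.\,C_+([R/x]C,\ [S/x]C)$ |
| $\lambda x\,y.\,\lambda\bar z.\,C$ | $\lambda x\,y.\,\lambda\bar z.\,C_\pm([R/x,S/y]C,\ [S/x,R/y]C)$ |

**(Part 2)** We show that $\theta'$ is a unifier. To each recursion constant whose value under $\theta$ is $\lambda\bar z.\,t$, assign $\lambda\bar z.\,\hat t$. We claim that, under this assignment and $\theta'$, every body $B$ in $\Delta$ has value $\widehat{[\![B]\!]_\theta}$. The proof is by induction on $B$.

- If $B=h\,\overline T$, the children of $[\![B]\!]_\theta$ belong to $K$, so $\rho$ fixes them. Apply the induction hypothesis.
- If $B=\underline q\,\bar y$, the variables $\bar y$ are distinct, so substituting them for the parameters is a renaming. This commutes with $t\mapsto\hat t$.
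- If $B$ has a metavariable head, its bracket is one of $[\,]$, $[\underline r]$, $[\underline s]$, $[\underline r,\underline s]$ and $[\underline s,\underline r]$. The first case is immediate, and (2) covers the other four. The variables $\bar y$ are handled as before.

Applied to the bodies of definitions, the claim shows that our assignment satisfies them. By uniqueness, it is the assignment determined by $\theta'$. Hence $[\![B]\!]_{\theta'}=\widehat{[\![B]\!]_\theta}$ for every body in $\Delta$, and every equation continues to hold. ∎

## 4 Unification at Rank Three

All trees in this section are first-order. Until Section 4.3, the signature consists of a constant $a$ and a binary constructor, written $t\cdot u$ and associated to the right. Positions are words over $\{1,2\}$. A tree is *computable* if its label is a computable function of the position. For a word $w=b_1\dots b_k$ of variables, $w\cdot t$ abbreviates $b_1\cdot(\cdots(b_k\cdot t))$.

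The reduction has three steps. We express runs of a machine by equations between open trees. We then replace these by instances at three fixed trees. Finally, we make each of the three trees a fixed point that encloses its own use as an argument.

### 4.1 Problem Formulation

Let $M$ be a nondeterministic Turing machine with a one-way infinite tape, initially blank. A configuration is a word over a finite alphabet $\Gamma$, with one letter recording the head and state. It begins with a marker $\rhd$, which occurs nowhere else and is never scanned. It ends with an unscanned blank $\Box$.

Write $\kappa\vdash\kappa'$ in either of two cases:

- $\kappa$ is accepting and $\kappa'=\kappa$;
- $\kappa$ is not accepting, and $\kappa'$ results from making one move and then appending $\Box$.

A *run* is an infinite sequence $\kappa_0\vdash\kappa_1\vdash\cdots$ from the initial configuration $\kappa_0$. It is *accepting* if it contains an accepting configuration. An accepting run is eventually constant. In every other run, the lengths strictly increase.

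Let $\mathcal B$ consist of $b_0=(\rhd,\rhd)$ and all pairs of letters other than $\rhd$. A word over $\mathcal B$ has two tracks. Let $L_0$ contain the words with the same accepting configuration on both tracks. Let $L_1$ contain those with a nonaccepting configuration on the first track and the result of one move on the second.

Both languages are regular, and their words contain $b_0$ exactly at the first position. So we can construct an automaton that reads from right to left, with states $Q\uplus\{q_f\}$, distinct states $q_0,q_1\in Q$, and transitions

$$\delta\subseteq Q\times\mathcal B\times(Q\cup\{q_f\}),$$

such that:

- a transition enters $q_f$ exactly when it reads $b_0$;
- $w\in L_i$ exactly when reading $w$ can lead from $q_i$ to $q_f$.

Regard the letters, pairs, states and transitions, and an end marker $\lhd$, as distinct variables. We seek a tree $X$ with variables among $\mathcal B\cup\{q_0,q_1\}$, and a tree $Y$ with variables among $\mathcal B\cup\{q_f\}\cup\delta$. Define four substitutions, each acting as the identity on unlisted variables.

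$$
\begin{array}{ll}
\sigma_1: & (\alpha,\alpha')\mapsto\alpha,\quad q_0\mapsto\lhd,\quad q_1\mapsto\lhd\\
\sigma_2: & (\alpha,\alpha')\mapsto\alpha',\quad q_0\mapsto\lhd,\quad q_1\mapsto\Box\cdot\lhd\\
\tau_1: & (q,b,q')\mapsto b\cdot q\\
\tau_2: & (q,b,q')\mapsto q'
\end{array}
$$

We require the following identities of open trees.

$$X\sigma_1=(\kappa_0\cdot\lhd)\cdot X\sigma_2,\qquad Y\tau_1=X\cdot Y\tau_2. \tag{3}$$

The first says that consecutive rows of $X$ fit together. The second runs the automaton on all rows. It cannot postpone a step, because $Y$ has no access to the variables in $Q$.

**Lemma 4.1.** System (3) has a solution exactly when $M$ has a run. It has a rational solution exactly when $M$ has an accepting run. A computable solution yields a computable run.

*Proof.* **(Part 1)** Let $X,Y$ be a solution. We first prove the following claim.

> Suppose $Y\tau_1$ has a subtree $w\cdot q$, where $q\in Q$ and $w\in\mathcal B^+$ contains $b_0$ exactly at its first position. Then reading $w$ can lead from $q$ to $q_f$.

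Use induction on $|w|$. Write $w=w'b$, and let $p$ be the position of the subtree. Since $q$ cannot occur in $Y$, this occurrence comes from a transition $(q,b,q')$ at position $p2^{|w'|}$ of $Y$. Among the variables of $Y$, only a pair is sent by $\tau_1$ to a pair. So the subtree of $Y$ at $p$ is $w'\cdot(q,b,q')$.

By (3), the subtree of $Y\tau_1$ at $2p$ is $w'\cdot q'$. If $w'$ is empty, then $b=b_0$ and $q'=q_f$. Otherwise $q'\in Q$, and the induction hypothesis applies. This proves the claim.

Now suppose that $X\sigma_1$ has $\kappa_n\cdot\lhd$ at position $2^n1$, for a configuration $\kappa_n$. This holds for $n=0$. As $\sigma_1$ sends variables to variables, $X$ has a subtree $w\cdot q_i$ there, where the first track of $w$ is $\kappa_n$.

The tree $X$ is a subtree of $Y\tau_1$, so the claim gives $w\in L_i$. Hence $X\sigma_2$ has $\kappa_{n+1}\cdot\lhd$ at $2^n1$, with $\kappa_n\vdash\kappa_{n+1}$. By (3), $X\sigma_1$ has this tree at $2^{n+1}1$.

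We obtain a run, computably in $X$. If $X$ is rational, its finite subtrees have bounded size, so the run is accepting.

**(Part 2)** Given a run, let $w_n\in L_{i_n}$ witness its $n$th step. Choose a path of the automaton from $q_{i_n}$ to $q_f$ on $w_n$, using the same path whenever a step repeats. Put

$$X=(w_0\cdot q_{i_0})\cdot(w_1\cdot q_{i_1})\cdots.$$

This satisfies the first equation.

For $j<|w_n|$, let $Y_{j,n}=w'\cdot d$, where $w'$ is $w_n$ without its last $j+1$ letters and $d$ is transition number $j+1$ of the path. For $j\ge|w_n|$, let $Y_{j,n}=q_f$. Then

$$Y_{0,n}\tau_1=w_n\cdot q_{i_n},\qquad Y_{j+1,n}\tau_1=Y_{j,n}\tau_2.$$

So $Y=Y_0\cdot Y_1\cdots$, with $Y_j=Y_{j,0}\cdot Y_{j,1}\cdots$, satisfies the second equation. If the run is accepting, all these infinite lists are eventually constant, and $X$ and $Y$ are rational. ∎

### 4.2 Preprocessing

We write $U(\bar t)$ for an unknown tree $U$ with $\bar t$ substituted for its variables. System (3) can be rewritten using only two kinds of equations.

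- **Flat equations.** Both sides are built with $\cdot$ from variables and terms $U(\bar y)$, where $\bar y$ is a list of variables, possibly with repetitions.
- **Splitting equations.** These have the form
$$U'(\bar u,\bar y,\bar z)=U(\bar u,\,y_1\cdot z_1,\dots,y_m\cdot z_m),$$
where all the variables $\bar u,\bar y,\bar z$ are distinct.

To do so, introduce $X'$ by splitting the variable $q_1$ of $X$, and $Y'$ by splitting the transition variables of $Y$. Then $X\sigma_2$ and $Y\tau_1$ are applications of $X'$ and $Y'$ to variables. Lemma 4.1 applies unchanged to the resulting system of four equations.

Let $P=\{p_1,p_2,p_3\}$ consist of the three distinct rational trees determined by

$$p_1=a,\qquad p_2=p_1\cdot p_2,\qquad p_3=p_2\cdot p_1.$$

An *admissible valuation* of an equation sends its variables into $\{p_1,p_2\}$. For a splitting equation, it must also give $y_i$ and $z_i$ different values for each $i$. Then $y_i\cdot z_i$ becomes $p_2$ or $p_3$. Thus, in an admissible instance, every argument of every unknown lies in $P$.

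**Lemma 4.2.** A flat or splitting equation holds exactly when all its admissible instances hold.

*Proof.* Suppose the sides differ, and take a shortest position at which their labels differ. If both labels are constructors, any valuation separates them. If one is a variable and the other a constructor, give the variable whichever of $p_1,p_2$ has the other head. If both are variables, give them different values. Each of these choices extends to an admissible valuation. ∎

Next we reduce the number of arguments to one. A map $\varphi$ from $P^n$ to closed trees is *polynomial* if some tree $U(x_1,\dots,x_n)$ satisfies $\varphi(\bar p)=U(\bar p)$ for all $\bar p\in P^n$. A *section* of $\varphi$ is obtained by fixing all but one argument.

**Lemma 4.3 (Sections).** If every section of $\varphi$ is polynomial, then $\varphi$ is polynomial. The tree $U$ can be chosen rational if all values of $\varphi$ are rational, and computable if they are all computable.

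*Proof.* **(Part 1)** We show that $\varphi$ is a projection unless all its values have the same head.

A unary polynomial is represented either by $x$ or by a tree with a constructor head. So it is the identity exactly when its values do not all have the same head.

If the values of $\varphi$ have different heads, then so do those of some section, say in coordinate $i$. That section is the identity. We show that every section in coordinate $i$ is the identity. Changing the other coordinates one at a time reduces this to the following statement for $n=2$:

> If $\varphi(p^\circ,-)$ is the identity, then so is $\varphi(p,-)$ for every $p\in P$.

Let $F_q(x)$ represent $\varphi(-,q)$, so that $F_q(p^\circ)=q$. For $q\ne p^\circ$, the tree $F_q$ is not $x$, so it has the head of $q$.

If $p^\circ\ne p_1$, the two trees in $P\setminus\{p^\circ\}$ have different heads. So $\varphi(p,-)$ has values with different heads and is the identity.

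If $p^\circ=p_1$, then $F_{p_1}$ is $a$ or $x$. In the first case, $\varphi(p,p_1)$ and $\varphi(p,p_2)$ have different heads, and we conclude as before.

It remains to exclude $p^\circ=p_1$ and $F_{p_1}=x$. Let $G(x)$ represent $\varphi(p_2,-)$. Then

$$F_{p_3}(a)=p_3,\qquad G(a)=p_2,\qquad F_{p_3}(p_2)=G(p_3).$$

The tree $p_3$ has a binary node at position $12$. By the first identity, so does $F_{p_3}$, and hence so does $F_{p_3}(p_2)$. By the second identity, the left child of $G$ is $a$ or $x$. So the left child of $G(p_3)$ is $a$ or $p_3$, and neither has a binary node at position $2$. This contradicts the third identity.

**(Part 2)** Define $U_\varphi$ corecursively.

- If $\varphi$ is the $i$th projection, put $U_\varphi=x_i$.
- If all its values are $a$, put $U_\varphi=a$.
- Otherwise all its values have a binary head. Put $U_\varphi=U_{\varphi_1}\cdot U_{\varphi_2}$, where $\varphi_j$ takes the $j$th child of each value.

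In the last case no section is the identity, so the sections of $\varphi_1$ and $\varphi_2$ are again polynomial. Induction on depth gives $U_\varphi(\bar p)=\varphi(\bar p)$.

If the values of $\varphi$ are rational, only finitely many maps arise, so $U_\varphi$ is rational. The applicable clause, including the index $i$, is determined by the heads of finitely many values. This gives the claim about computability. ∎

We now form a system $\mathcal S_M$. It has nullary unknowns $P_1,P_2,P_3$, a nullary unknown $Z_{U,\bar p}$ for each $U\in\{X,Y,X',Y'\}$ and each tuple $\bar p$ of arguments from $P$, and one unary unknown $F$.

Enumerate the sections of the four maps $\bar p\mapsto Z_{U,\bar p}$, say $N$ in all. Let $Z^k_j$ be the unknown giving the value of the $k$th section at $p_j$, and abbreviate $V_j=Z^1_j\cdots Z^N_j$. The equations of $\mathcal S_M$ are:

1. $P_1=a$, $\;P_2=P_1\cdot P_2$, and $P_3=P_2\cdot P_1$;
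2. the admissible instances of the four equations, with $Z_{U,\bar p}$ for $U(\bar p)$ and $P_j$ for any remaining $p_j$;
3. $F(P_j)=V_j$ for $j=1,2,3$.

**Lemma 4.4.** Lemma 4.1 holds with $\mathcal S_M$ in place of (3).

*Proof.* Given a solution of the flat and splitting equations, put $Z_{U,\bar p}=U(\bar p)$. Let $G_k(x)$ be the tree obtained by fixing the other arguments in the $k$th section, and put $F=G_1\cdots G_N$. This solves $\mathcal S_M$, and is rational if the given solution is.

Conversely, take a solution of $\mathcal S_M$. The first group of equations forces $P_j=p_j$. Since $F(a)=V_1$, the first $N-1$ nodes on the rightmost branch of $F$ are binary. Thus $F=G_1\cdots G_N$ for some trees $G_k(x)$, and $G_k(p_j)=Z^k_j$.

Every section is therefore polynomial. Lemma 4.3 supplies trees $U$ with $U(\bar p)=Z_{U,\bar p}$, preserving rationality and computability. By Lemma 4.2, they solve the flat and splitting equations. ∎

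The system $\mathcal S_M$ already gives a unification context of rank three, with $p_1,p_2,p_3$ as the captured constants. A μ-term is more restrictive, since a metavariable can only receive a fixed point that encloses it. The last step meets this restriction.

### 4.3 Correctness of the Reduction

**Theorem 4.5 (Rank Three).** Fix a signature of two binary constructors. Consider single equations between closed guarded μ-terms with three unnested μ-binders. Allow one unary metavariable, occurring once under each binder, and otherwise only nullary metavariables. For this class:

1. existence of a rational unifier is $\Sigma^0_1$-complete;
2. existence of a unifier is $\Pi^0_1$-complete;
3. some equation has a unifier but no computable unifier.

*Proof.* Write the constructors as $\cdot$ and $\times$, both associated to the right. The constant $a$ occurs in $\mathcal S_M$ only in the equation $P_1=a$. Let $\mathcal S'_M$ be the system over the new signature in which that equation is replaced by

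$$P_1=V_1\times V_2\times V_3.$$

**(Part 1)** We translate solutions in both directions.

Let $\phi$ replace every maximal subtree with head $\times$ by $a$. Then

$$\phi(t\cdot u)=\phi(t)\cdot\phi(u),\qquad \phi(t\times u)=a,\qquad \phi([t/x]G)=[\phi(t)/x]\phi(G).$$

So $\phi$ sends solutions of $\mathcal S'_M$ to solutions of $\mathcal S_M$. It preserves rationality and computability.

Conversely, take a solution of $\mathcal S_M$, and let $v_j$ be the value of $V_j$. There is a unique tree $A$ over the new signature with

$$A=[A/a](v_1\times v_2\times v_3),$$

since this equation is guarded. It is rational if the $v_j$ are. Replace $a$ by $A$ in the value of every unknown, including $F$. This commutes with $\cdot$ and with substitution for $x$, and gives $P_1$ the value $A$. So it yields a solution of $\mathcal S'_M$, rational if the original was.

**(Part 2)** In $\mathcal S'_M$, replace the three equations $F(P_j)=V_j$ by

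$$
\begin{aligned}
P_1&\doteq\mu x.\ (F\,x)\times V_2\times V_3,\\
P_2&\doteq\mu x.\ (V_1\times(F\,x)\times V_3)\cdot P_2,\\
P_3&\doteq\mu x.\ P_2\cdot(V_1\times V_2\times(F\,x)).
\end{aligned}
$$

Guarded fixed points are unique, so $P_j\doteq\mu x.\,B$ holds exactly when $P_j=[P_j/x]B$. The remaining equations include

$$P_1=V_1\times V_2\times V_3,\qquad P_2=P_1\cdot P_2,\qquad P_3=P_2\cdot P_1.$$

Comparing subtrees shows that the $j$th new equation is then equivalent to $F(P_j)=V_j$.

Finally, join all left sides with $\cdot$, and likewise all right sides. This gives one equation of the required form, computable from $M$.

**(Part 3)** By Lemma 4.4 and Parts 1 and 2, this equation has a rational unifier exactly when $M$ accepts. This gives $\Sigma^0_1$-hardness. If $M$ is deterministic and has no accepting state, the equation has a unifier exactly when $M$ never halts. This gives $\Pi^0_1$-hardness. Lemma 2.1 supplies both upper bounds.

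For (3), take a Kleene tree, that is, an infinite decidable binary tree with no computable infinite path. Let $M$ guess successive bits forever, and halt without accepting if its guess leaves the tree. Then $M$ has a run but no computable run. The equation therefore has a unifier but no computable one. ∎

**Corollary 4.6.** Consider finite systems of equations over a finite first-order signature, with nullary unknowns and unary unknowns applied to arbitrary terms, to be solved in rational trees.

1. Solvability is decidable if at most two distinct terms occur as arguments of the unary unknowns.
2. Solvability is undecidable with one unary unknown occurring three times, over one constant and one binary constructor.

*Proof.* (1) For each argument term $t$, guess the head $c$ of its value. Add $\underline r_t=_d c\,\overline Z$ with fresh nullary unknowns $\overline Z$, and add $\underline r_t\doteq t$. Replace every application $F(t)$, including those in the new equations, by $F[\underline r_t]$. The original system is solvable exactly when one of these finitely many contexts has a rational unifier. Each has rank at most two, so Theorem 3.5 applies.

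(2) Apply Lemma 4.4 to the systems $\mathcal S_M$. ∎

## 5 Related Work

Miller [1991] introduced patterns, and Huet [1998] proved that equality of regular Böhm trees is decidable. Chen and Pfenning [2023b] combined the two, using the recursive definitions of CoLF [2023a]. Over one base type, Theorem 3.5 extends their decidability result from rank zero to rank two. Their most general unifiers do not extend even to rank one, as the first example in the introduction shows.

Schmidt-Schauß et al. [2022] proved that nominal unification with recursive let is NP-complete when equality is α-equivalence together with reordering of bindings. The extensions of patterns by Libal and Miller [2016] and Niederhauser and Middeldorp [2026] admit certain compound arguments, but concern finite terms.

Goldfarb [1981] proved second-order unification undecidable. Farmer [1991] restricted the unknowns to be unary, and Levy and Veanes [2000] showed that one unary second-order unknown suffices. Ganzinger, Jacquemard and Veanes [2000] obtained a further restricted case from rigid reachability. These reductions use finiteness of terms, for example to make a term list a terminating rewrite sequence, so they do not directly apply to rational trees.

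System (3) adapts ideas from this line of work. Its first equation is the *shifted pairing* of Plaisted [1995], as developed by Gurevich and Veanes [1999]. Its second uses Levy and Veanes's representation of rewriting by a second-order equation. We use free variables to force progress, and Lemma 4.3 to reduce to three arguments. That lemma is similar in spirit to affine completeness for tree algebras [Arnold et al. 2020].

Measuring distance in a reflexive graph by a language of walks goes back to Quilliot and to Jawhari, Misane and Pouzet [1986]. Kabil and Pouzet [1998] used finite automata and Higman's lemma to obtain finite injective envelopes. Section 3 follows this method. What is specific here is that the coinductively defined graph $\mathcal T$ has the extension property, and that its retracts produce rational unifiers.

Xiao and Sun [2026] proved equivalence of higher-order recursion schemes undecidable. Our lower bound has a different source, since in our setting every proposed rational unifier can be checked.

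## 6 Conclusion

For guarded μ-terms compared by unfolding, pattern unification is decidable when at most two fixed points are passed to metavariables, and undecidable when three are. The same threshold determines whether unifiability guarantees a rational unifier. The positive result also holds with higher-order patterns over one base type, when the captured constants have base type and their own argument positions.

Our algorithm gives no complexity bound. The positive result does not cover captured constants with parameters, or argument positions that receive a variable in one occurrence and a recursion constant in another. We leave these questions open.
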